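# The Constant Term of the Regret in Two-Sensor Label Prediction Under Dominance

Claude

*Autonomous unpublished manuscript*

## I. Problem Setup

We study the two-sensor problem of Hanawal, Wang, Saligrama and Szepesvári [1]. Round $t$ has a hidden binary label $y_t$, a cheap binary prediction $\hat y_t^1$ and a costly one $\hat y_t^2$. These triples are i.i.d. At the start of each round the learner chooses one of two actions:

- $a_1$: observe $\hat y_t^1$ and lose $\mathbf 1\{\hat y_t^1\ne y_t\}$.
- $a_2$: observe both predictions and lose $c+\mathbf 1\{\hat y_t^2\ne y_t\}$.

The cost $c\in(0,1)$ is known. Labels and losses are never revealed. A policy may randomize and may use all past feedback. It either knows the horizon $T$ or is *anytime*.

**Assumptions:** As in [1], the costly device dominates the cheap one:
$$\hat y_t^1=y_t\implies \hat y_t^2=y_t. \tag{1}$$

**Optimal action in hindsight:** Put $S_t=\hat y^1_t$, $X_t=\mathbf 1\{\hat y^1_t\ne\hat y^2_t\}$, $\mu=\mathbb EX_t$ and $\Delta=|\mu-c|$. By (1), $\mu$ is the difference of the two error rates [1, Lemma 1]. Let $N_2(T)$ count the plays of $a_2$. The expected regret $R_T$ equals $\Delta\,\mathbb EN_2(T)$ if $\mu<c$, and $\Delta\,\mathbb E[T-N_2(T)]$ otherwise.

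**Known bounds:** Theorem 1 of [1] states that, for all instances and all $T$,
$$R_T\le \frac{A\log T}{\Delta}+C_0, \tag{2}$$
with $A=6$ and $C_0=\pi^2/6+1$. For $\mu<c$, the sharpest published bound we know comes from running a bandit algorithm on the bits $X_t$ [2]:
$$R_T\le\frac{\Delta}{\mathrm{kl}(\mu,c)}(\log T-\log\log T)+O(1). \tag{3}$$
Here $\mathrm{kl}$ is the Bernoulli relative entropy.

**Reduction to rays of instances:** The law of the feedback is determined by $\theta=(p,\nu)$, where $p_s=\Pr\{S=s\}$ and $\nu_s=\Pr\{X=1\mid S=s\}$. Thus $\mu=p\cdot\nu$. Every such pair is compatible with (1), as one sees by taking $y=\hat y^2$. Let $\Theta$ be the set of instances with $p_1,\nu_0,\nu_1\in(0,1)$ and $\mu<c$.

Given $p$, the two actions tie at the points $\lambda(\alpha)=(c+\alpha p_1,\,c-\alpha p_0)\in(0,1)^2$. For $\theta\in\Theta$ define
$$D=\min_\alpha\sum_s p_s\,\mathrm{kl}(\nu_s,\lambda_s(\alpha)).$$
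Lemma 1 shows that $D\ge \mathrm{kl}(\mu,c)$ and that the minimizer $\lambda$ is characterized by
$$\nu_s=\lambda_s-r\lambda_s(1-\lambda_s),\qquad s=0,1, \tag{4}$$
for some $r>0$. We use $(p,\alpha,r)$ as coordinates on $\Theta$. Fixing $(p,\alpha)$ and varying $r$ gives a *ray*.

Set $\kappa=5/2$ for a known horizon and $\kappa=3/2$ for anytime policies. The *constant term* of a policy is
$$\Psi(\theta)=\limsup_{T\to\infty}\Big(\frac D\Delta R_T-\log T+\kappa\log\log T\Big),\qquad\theta\in\Theta. \tag{5}$$
Any policy with $\Psi<\infty$ improves on (3) for large $T$. We go further and determine the possible constant terms exactly. For $A\ge3$ and continuous $\psi$, we give an explicit inequality that holds if and only if some policy satisfies (2) and has $\Psi\le\psi$ almost everywhere. In this sense the attainable regret bounds are identified up to $o(1)$.

## II. Algorithm and Regret Bounds

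For $\theta\in\Theta$, the log-likelihood ratio of $\nu$ to $\lambda$ for one observation is $Z=\log(1+r(\lambda_S-X))$, and $\mathbb EZ=D$. Let $W_n$ be the random walk with these steps, and put
$$\rho=\frac{\mathbb EZ^2}{2D}-\sum_{n\ge1}\frac{\mathbb EW_n^-}{n},\qquad \zeta=\frac1D\exp\Big(-\sum_{n\ge1}\frac{\mathbb Ee^{-W_n^+}}{n}\Big).$$
By Hoeffding's inequality the series converge locally uniformly, so $\rho$ and $\zeta$ are continuous on $\Theta$.

Call $\theta$ *non-lattice* if $Z$ is not supported on a set $d\mathbb Z$. We use the following fact from renewal theory [3, Ch. 2]. For non-lattice $\theta$, the overshoot of $W$ at its first passage over a level $a$ converges in law as $a\to\infty$. The limit $B$ has a continuous distribution, with $\mathbb EB=\rho$ and $\mathbb Ee^{-B}=\zeta$.

Write $u_s=\lambda_s(1-\lambda_s)$ and $v_s=\nu_s(1-\nu_s)$, and define
$$J=p_1u_1\big(1-r(1-2\lambda_0)\big)+p_0u_0\big(1-r(1-2\lambda_1)\big),\qquad \omega=\zeta e^{\rho}\sqrt{\frac{Ju_0u_1}{2\pi e\,Dv_0v_1}}.$$
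For measurable $\psi:\Theta\to[-\infty,\infty]$ and $z>0$, integrate along a ray:
$$F_\psi(p,\alpha,z)=\int \omega\,e^{-\psi-zr/D}\,dr .$$
We set $F_\psi=0$ when $(p,\alpha)$ does not index a ray. The quantity that decides attainability is
$$\Gamma_\psi(p,\alpha)=\begin{cases}\displaystyle\sup_{z>0}\ z^2F_\psi(p,\alpha,z)&\text{(known horizon)},\\[2mm] \displaystyle\sup_{z>0}\ \frac1z\int_0^z x^2F_\psi(p,\alpha,x)\,dx&\text{(anytime)}.\end{cases} \tag{6}$$
If $\psi$ is real and continuous, Fatou's lemma shows that $F_\psi$ and $\Gamma_\psi$ are lower semicontinuous. Fix such a $\psi$ for the rest of this section.

The algorithm uses a likelihood ratio test whose boundary is shaped by $\psi$. For a positive law $m$ of $(S,X)$, let $m_s$ be the marginal of $S$ and $\nu_s(m)$ the conditional mean of $X$. Let $\Omega$ be the open set of pairs $(m,q)$ in which $q$ is a positive law on $\{0,1\}$ and $q\cdot\nu(m)<c$. We identify $\theta\in\Theta$ with $(m,p)\in\Omega$, where $m$ is the law of $(S,X)$ under $\theta$. On $\Omega$ define
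$$g(m,q)=\min_{\lambda:\,q\cdot\lambda=c}\sum_sm_s\,\mathrm{kl}(\nu_s(m),\lambda_s),\qquad w(m,q)=e^{\rho-1/2-\psi},$$
with $\rho$ and $\psi$ evaluated at $(q,\nu(m))$.

Choose continuous cutoffs $\chi_k:\Omega\to[0,1]$ whose compact supports exhaust $\Omega$, with $\chi_{k+1}=1$ near the support of $\chi_k$. Put $w_k=e^{-1/k}\chi_kw$. Let $\hat m_n$ be the empirical law of the first $n$ pairs observed with $a_2$, and $\hat\mu_n$ their mean value of $X$. For a level $L\ge3$ set $b=L-\kappa\log L$ and
$$\tau(k,L,q)=\inf\big\{n:\ (\hat m_n,q)\in\Omega,\ \ n\,g(\hat m_n,q)+\log w_k(\hat m_n,q)\ge b\big\}. \tag{7}$$
This time is nonincreasing in $k$ and nondecreasing in $L$.

Let $\hat p_t$ be the empirical law of $S_1,\dots,S_{t-1}$. The proof of Theorem 1 fixes integers $e^4\le T_1<T_2<\cdots$ that depend only on $c,A,\psi$ and the cutoffs. Put $k(h)=\max\{k:T_{k+1}\le h\}$.

**Algorithm 1**

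> Play $a_2$ once.
> **for** $t=2,3,\dots$ **do**
> &emsp;$n\leftarrow N_2(t-1)$; $h_t\leftarrow T$ if $T$ is known, else $h_t\leftarrow t$; $L_t\leftarrow\log h_t$
> &emsp;**if** $\hat\mu_n+\sqrt{2\log(t/n)/n}\le c$ **then** play $a_1$
> &emsp;**else if** $h_t\ge T_2$, $t-1\ge L_t^5$ and $\tau(k(h_t),L_t,\hat p_t)\le n$ **then** play $a_1$
> &emsp;**else** play $a_2$
> **end for**

**Theorem 1:** Assume (1). Let $A\ge3$, and let $\psi:\Theta\to\mathbb R$ be continuous with $\Gamma_\psi\le A$ on every ray. Algorithm 1 has the following properties.

(a) For every instance and every $T\ge1$,
$$R_T\le\min\Big\{\frac{A\log T}{\Delta},\,3\sqrt T\Big\}+2.$$

(b) For every non-lattice $\theta\in\Theta$, and hence for almost every $\theta\in\Theta$,
$$R_T\le\frac\Delta D\big(\log T-\kappa\log\log T+\psi(\theta)\big)+o(1). \tag{8}$$
At the other points of $\Theta$, (8) holds with $O(1)$ in place of $o(1)$.

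### A. Regret Analysis

**Lemma 1:** On $\Omega$, the minimizer defining $g$ is unique and smooth, and $g$ is smooth and positive. The coordinates $(p,\alpha,r)$ on $\Theta$ are smooth, with $d\nu=J\,d\alpha\,dr$ for fixed $p$. We have $D\ge\mathrm{kl}(\mu,c)$, with equality exactly when $\nu_0=\nu_1$. Each ray has at most countably many lattice points.

*Proof:* Along the segment $q\cdot\lambda=c$, the objective has positive second derivative and diverges at both ends. This gives uniqueness, and the implicit function theorem gives smoothness. The minimum is positive because $\nu(m)$ is not on the segment. The necessary and sufficient stationarity condition is
$$m_s\,\frac{\nu_s(m)-\lambda_s}{\lambda_s(1-\lambda_s)}=-rq_s,\qquad s=0,1, \tag{9}$$
and $q\cdot\nu(m)<c$ forces $r>0$. On $\Theta$ this is (4). Differentiating (4) gives the Jacobian $J$. It is positive because
$$\frac{1-r(1-2\lambda_s)}{u_s}=\frac{\nu_s}{\lambda_s^2}+\frac{1-\nu_s}{(1-\lambda_s)^2}. \tag{10}$$

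Discarding $S$ gives $D\ge\mathrm{kl}(\mu,c)$ by data processing. Equality holds exactly when $Z$ is a function of $X$. This means $\lambda_0=\lambda_1$, or equivalently $\nu_0=\nu_1$.

Finally, the ratio $\log(1+r\lambda_0)/\log(1-r(1-\lambda_0))$ is strictly monotone in $r$, and it is rational at every lattice point. ∎

We generate the pairs observed with $a_2$ from one i.i.d. stream, and the feedback of $a_1$ from an independent stream. Let $\mathcal F_n$ contain the first $n$ pairs, the whole second stream and the policy's randomization. For any policy, $N_2(t)$ is then a bounded stopping time.

Let $\ell_n(\cdot)$ be the log-likelihood of the first $n$ values of $X$ given those of $S$. Write $\hat\nu_n=\nu(\hat m_n)$, and let $\hat\lambda_n=\lambda(\hat\alpha_n)$ be the minimizer in $g(\hat m_n,p)$. Put
$$G_n=n\,g(\hat m_n,p)=\ell_n(\hat\nu_n)-\ell_n(\hat\lambda_n),\qquad U_n=n(\hat m_n-m).$$
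Below, $C$ and $\eta$ are large and small positive constants that do not depend on $L$, and $\mathbf 1=(1,1)$.

We need two elementary expansions. Stirling's formula for two Beta integrals gives, locally uniformly in positive $\hat m_n$,
$$\int_{(0,1)^2} e^{\ell_n}=(1+o(1))\frac{e^{\ell_n(\hat\nu_n)}}{n\,\Phi(\hat m_n)},\qquad \Phi(m)=\frac1{2\pi}\prod_s\sqrt{\frac{m_s}{\nu_s(m)(1-\nu_s(m))}}. \tag{11}$$
Next suppose that $(\hat m_n,p)\to\theta\in\Theta$, that $\alpha'$ tends to the coordinate $\alpha$ of $\theta$, and that $\delta\to0$. Taylor's theorem with (9) and (10) gives
$$\ell_n(\lambda(\alpha')+\delta\mathbf 1)-\ell_n(\hat\lambda_n)=-n\delta(r+o(1))-\tfrac n2(I+o(1))(\alpha'-\hat\alpha_n)^2, \tag{12}$$
where $I=p_0p_1J/(u_0u_1)$. In this notation,
$$\omega=J\,\zeta e^{\rho-1/2}\,\Phi\sqrt{2\pi/(ID)}. \tag{13}$$

**Lemma 2:** Let the instance depend on $L$ and converge to a point of $\Theta$ as $L\to\infty$. Put
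$$n_*=\lfloor L/D-L^{2/3}\rfloor,\qquad \mathcal G=\{|\hat m_n-m|\le L^{-2/5}\text{ for all }n\ge\eta L\}.$$
Then $\Pr(\mathcal G^c)$ decays faster than every power of $L$. There is an $\mathcal F_{n_*}$-measurable $\xi$, with $\mathbb E\xi=1/2$ and $\mathbb E\xi^2=O(1)$, such that
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\max_{n_*\le n\le\sigma}|G_n-W_n-\xi|\Big]\to0$$
for all stopping times $\sigma\ge n_*$ with $\mathbb E[\sigma-n_*]=O(L^{2/3})$.

*Proof:* The first claim follows from Hoeffding's inequality and a union bound. For the second, write
$$G_n-W_n=[\ell_n(\hat\nu_n)-\ell_n(\nu)]-[\ell_n(\hat\lambda_n)-\ell_n(\lambda)].$$
Each bracket is $n$ times a smooth function of $\hat m_n$ that vanishes at $m$ together with its gradient. On $\mathcal G$, for $n\ge n_*$, we therefore have $G_n-W_n=H(U_n)/n+O(|U_n|^3/n^2)$, where $H$ is the quadratic form
$$H(U_n)=\sum_s\frac{v_s}{2p_s}\big(\partial_s\ell_n(\nu)\big)^2-\frac1{2I}\big(\partial_\alpha\ell_n(\lambda(\alpha))\big)^2 .$$
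The three scores have mean zero and are linear in $U_n$. Their variances are $np_0/v_0$, $np_1/v_1$ and, by (10), $nI$. Hence $\xi=H(U_{n_*})/n_*$ has mean $1/2$. Its second moment is bounded because $U$ has bounded i.i.d. increments.

Doob's inequality and Wald's second identity give
$$\mathbb E\max_{n_*\le n\le\sigma}|U_n-U_{n_*}|^2=O(L^{2/3}). \tag{14}$$
On $\mathcal G$, the quantity $|G_n-W_n-\xi|$ is at most
$$CL^{-7/5}|U_n|^2+CL^{-1}|U_n-U_{n_*}|\,(|U_n|+|U_{n_*}|)+|\xi|(1-n_*/\sigma).$$
By (14), $\mathbb E|U_{n_*}|^2=O(L)$ and Cauchy–Schwarz, the expected maximum of each term tends to zero. ∎

For fixed $k$, both $g$ and $w_k$ are bounded on the support of $\chi_k$. Thus $\tau(k,L,q)\ge\eta L$ for large $L$.

**Lemma 3:** Fix $k$, and let the instance converge to $\theta^\circ\in\Theta$ with $w_k(\theta^\circ)>0$. Put $\tau=\tau(k,L,p)$ and $B_L=G_\tau+\log w_k(\hat m_\tau,p)-b$.

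(i) For large $L$, we have $n_*<\tau\le n_*+2L^{2/3}$ on $\mathcal G$.

(ii) If $\theta^\circ$ is non-lattice, then $(B_L,U_\tau/\sqrt\tau)$ converges in law to $(B,U)$. Here $U$ is Gaussian and independent of $B$, and both laws depend only on $\theta^\circ$.

(iii) If the instance equals $\theta^\circ$ and is non-lattice, then
$$D\,\mathbb E\tau=b+\rho-\tfrac12-\log w_k(\theta^\circ)+o(1).$$
In the lattice case the error is $O(1)$.

*Proof:* Let $Y_n=G_n+\log w_k(\hat m_n,p)$. On $\mathcal G$ we have $Y_n=n(D+O(L^{-2/5}))$ for $n\ge\eta L$. This proves (i).

By Lemma 2, $Y_n-W_n$ varies by $o(1)$ in probability over $n_*\le n\le n_*+3L^{2/3}$. Fix a large $d$, and let $\sigma$ be the first $n\ge n_*$ with $Y_n\ge b-d$. With probability tending to one, the remaining distance $a=b-Y_\sigma$ lies in $[d-C,d]$.

For fixed $j$, couple the next $j$ observations with observations from $\theta^\circ$ that are independent of $\mathcal F_\sigma$. Let $W^\circ$ be their walk. With probability tending to one, $|Y_{\sigma+i}-Y_\sigma-W_i^\circ|\le\varepsilon$ for all $i\le j$.

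Suppose also that $W^\circ$ passes $a-\varepsilon$ within $j$ steps, with overshoot greater than $2\varepsilon$. Then $Y$ first reaches $b$ at that step, and the two overshoots differ by at most $2\varepsilon$. As $j\to\infty$ and then $d\to\infty$, the probability that this supposition fails tends to $\Pr\{B\le2\varepsilon\}$, uniformly in $a\in[d-C,d]$.

Let $L,j,d\to\infty$ in this order, and then $\varepsilon\to0$. The conditional law of $B_L$ given $\mathcal F_{n_*}$ converges in probability to the law of $B$. By (14), $U_\tau/\sqrt\tau-U_{n_*}/\sqrt{n_*}\to0$ in probability. The central limit theorem now gives (ii).

For (iii), Hoeffding's inequality gives $\Pr\{\tau>n\}\le Ce^{-\eta n}$ for $n\ge2L/D$. Thus $\mathbb E\tau^2=O(L^2)$, and $\mathcal G^c$ contributes $o(1)$ to Wald's identity $D\,\mathbb E\tau=\mathbb EW_\tau$. On $\mathcal G$, Lemma 2 gives
$$W_\tau=b+B_L-\xi-\log w_k(\theta^\circ)$$
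up to an error that tends to zero in mean. Also $0\le B_L\le Y_\tau-Y_{\tau-1}$, which is at most $C$ plus such an error. Taking expectations, and using (ii) in the non-lattice case, proves (iii). ∎

The next lemma bounds the probability that the test stops although $a_2$ is optimal.

**Lemma 4:** Fix $k$. For an instance $(p,\nu')$ with $\delta=p\cdot\nu'-c>0$, put $\alpha'=\nu_0'-\nu_1'$ and $z=\delta L$. As $L\to\infty$, uniformly over all such instances,
$$e^bL^{-1/2}\Pr\{\tau(k,L,p)<\infty\}\le\min\Big\{C,\ e^{-1/k}F_\psi(p,\alpha',z)+\frac{o(1)}{z^2}\Big\}.$$

*Proof:* Let $K$ be the support of $\chi_k$, and let $K'\subset\Omega$ be a compact neighborhood of $K$. Stopping requires $(\hat m_\tau,p)\in K$, so we may restrict $p_1$ to a compact subset of $(0,1)$. Note that $\nu'=\lambda(\alpha')+\delta\mathbf 1$. Keeping $p$ fixed, change measure to the uniform mixture over $\nu$:
$$\Pr\nolimits_{\nu'}\{\tau<\infty\}=\int_{(0,1)^2}\mathbb E_\nu[\Lambda;\tau<\infty]\,d\nu,\qquad \Lambda=\frac{e^{\ell_\tau(\nu')}}{\int e^{\ell_\tau}}. \tag{15}$$
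By (11),
$$\Lambda=(1+o(1))\,\tau\,\Phi(\hat m_\tau)\,e^{-G_\tau}\,e^{\ell_\tau(\nu')-\ell_\tau(\hat\lambda_\tau)}. \tag{16}$$

We first dominate the integrand. On $K$ we have $\tau\le CG_\tau$, and hence
$$\tau e^{b-G_\tau}/L\le C(1+|G_\tau-b|)e^{-(G_\tau-b)}. \tag{17}$$
This is bounded, since $G_\tau-b\ge-\log w_k(\hat m_\tau,p)\ge-C$.

By (9), the gradient of $\ell_\tau$ at $\hat\lambda_\tau$ is $-\tau\hat rp$ with $\hat r\ge\eta$. Its Hessian is at most $-\eta\tau$ times the identity throughout the square. Since $\tau\ge\eta L$, we obtain
$$e^b\Lambda/L\le C\exp\big(-\eta z-\eta L(\alpha'-\hat\alpha_\tau)^2\big). \tag{18}$$

Under $\nu$, put $\Xi=\sqrt L\sup_{n\ge\eta L}|\hat m_n-m|$. Doob's inequality for reversed martingales gives $\mathbb E_\nu\Xi^2\le C$ for every $\nu$. If $(p,\nu)\notin K'$, stopping therefore has probability at most $C/L$. After multiplication by $e^bL^{-1/2}$, these $\nu$ contribute at most $CL^{-1/2}e^{-\eta z}$ to (15).

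On $K'$ use the coordinates $r$ and $x=\sqrt L(\alpha-\alpha')$. The remaining contribution is
$$\iint J\ \mathbb E_\nu[e^b\Lambda/L;\tau<\infty]\,dx\,dr. \tag{19}$$
The minimizer is Lipschitz on $K'$, so $\sqrt L|\hat\alpha_\tau-\alpha|\le C\Xi$. By (18) and Chebyshev's inequality, the integrand is at most $Ce^{-\eta z}/(1+x^2)$. Also $r$ is bounded on $K'$. The left side of the lemma is thus at most $Ce^{-\eta z}$, which proves the first bound.

It suffices to check the second bound along sequences on which $p$, $\alpha'$ and $z\in[0,\infty]$ converge. If $z$ tends to $0$ or $\infty$, then $z^2e^{-\eta z}\to0$ and we are done. Otherwise $\delta\to0$. Fix $(x,r)$. Either the integrand in (19) is eventually zero, or its instance converges to the point $\theta^\circ\in K'$ with coordinate $r$ on the limiting ray.

If $w_k(\theta^\circ)=0$, then $G_\tau-b\to\infty$ in probability on $\{\tau<\infty\}$. The integrand tends to zero by (16) and (17).

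If $w_k(\theta^\circ)>0$ and $\theta^\circ$ is non-lattice, apply Lemma 3 to (12) and (16). By bounded convergence the integrand tends to
$$\frac{J\Phi}{D}\,w_k\,\zeta\,e^{-zr/D}\ \mathbb E\exp\Big(-\frac I2\big(x/\sqrt D+U'\big)^2\Big).$$
Here $U'$ is the Gaussian limit of $\sqrt\tau(\hat\alpha_\tau-\alpha)$, whose law does not depend on $x$. The last expectation integrates over $x$ to $\sqrt{2\pi D/I}$.

The lattice values of $r$ are countable. Dominated convergence and (13) show that (19) tends to
$$e^{-1/k}\int\chi_k\,\omega e^{-\psi-zr/D}\,dr$$
on the limiting ray. Since $\chi_k\le1$ and $F_\psi$ is lower semicontinuous, the second bound follows. ∎

**Proof of Theorem 1:**

We first choose the integers $T_k$. For fixed $k$ and all large $L$,
$$|q_1-q_1'|\le L^{-2}\implies\tau(k+1,L,q')\le\tau(k,L,q). \tag{20}$$
Indeed, if (7) holds for $(k,q)$, then $\chi_{k+1}(\hat m_n,q')=1$. Replacing $q$ by $q'$ multiplies $g$ by at least $1-CL^{-2}$ and changes the bounded quantity $\log w$ by $o(1)$. The margin $1/k-1/(k+1)$ absorbs both changes.

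For an instance with $\delta=\mu-c>0$, put
$$E_k(T)=\sum_{t\le T:\ L_t\ge4}\Pr\{\tau(k,L_t,p)<\infty\}.$$
We claim that, uniformly over these instances,
$$E_k(T)=O(\log^3T),\qquad \delta^2E_k(T)\le(e^{-1/k}A+o(1))\log T. \tag{21}$$
For a known horizon, $Te^{-b}\sqrt L=L^3$ with $L=\log T$, so (21) follows from Lemma 4 and (6).

In the anytime case, monotonicity bounds the $t$-th term by $\int_{\log(t-1)}^{\log t}e^x\Pr\{\tau(k,x,p)<\infty\}\,dx$. For large $x$, Lemma 4 bounds this integrand both by $Cx^2$ and by
$$\delta^{-2}\big[e^{-1/k}(\delta x)^2F_\psi(p,\alpha',\delta x)+o(1)\big].$$
Integrating and using (6) again gives (21).

Choose $T_k$ so that (20) holds for $L\ge\log T_k$, and so that for all $T\ge T_k$
$$E_k(T)\le\min\big\{(A\log T-7)/\delta^2,\ \sqrt T/3\big\}. \tag{22}$$
Call a round $t\ge2$ *inaccurate* if $t-1\ge L_t^5$ and $|\hat p_{t,1}-p_1|>L_t^{-2}$. By Hoeffding's inequality this has probability at most $2/t^2$.

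*Part (a), case $\mu>c$.* Split the values of $n$ into blocks $[2^i,2^{i+1})$. By Hoeffding's maximal inequality, the first rule selects $a_1$ in round $t$ with probability at most
$$\sum_{i\ge0}\Big(\frac{2^{i+1}}t\Big)^2e^{-2^i\Delta^2}\le\frac{32}{3t^2}\int_0^\infty xe^{-x\Delta^2}dx=\frac{32}{3t^2\Delta^4}.$$
Capping these probabilities at one and summing gives at most $\min\{T,6.6/\Delta^2\}$ rounds in expectation. Inaccurate rounds add less than $2$.

The second rule is unused if $T<T_2$. Otherwise, by (20) and monotonicity in $k$, it selects $a_1$ in at most $E_{k(T)+1}(T)$ further rounds in expectation, and (22) applies. Therefore
$$R_T\le(\sqrt{6.6}+1/3)\sqrt T+2\le3\sqrt T+2.$$
The same counts give $R_T\le A\log T/\Delta+2$ for $T\ge10$, since then $A\log T\ge6.6$. For $T\le9$, use $R_T\le T-1\le3\log T+2$.

*Part (a), case $\mu<c$.* Let $\sigma_T$ be the first $n$ with $\hat\mu_n+\sqrt{2\log_+(T/n)/n}\le c$. Then $N_2(T)\le\sigma_T$. The condition has not been met before step $\sigma_T$, and $n\log_+(T/n)\le T/e$. Wald's identity thus gives
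$$\Delta\,\mathbb E\sigma_T\le1+\min\Big\{\sqrt{2T/e},\ \sqrt{2\,\mathbb E\sigma_T\log T}\Big\}.$$
The second square root is at most $\log T/\Delta+\Delta\mathbb E\sigma_T/2$. Hence $R_T\le\min\{1+\sqrt T,\ 2+2\log T/\Delta\}$.

*Part (b).* Fix $k$ with $\chi_k(\theta)=1$. Put $L=\log T$, $\tau=\tau(k,L,p)$ and $t_1=\lceil L^5\rceil$. For large $T$, every round $t\in(t_1,T]$ has $k(h_t)\ge k+1$. Unless that round is inaccurate, (20) and monotonicity give $\tau(k(h_t),L_t,\hat p_t)\le\tau$. Consequently
$$N_2(T)\le\max\{\tau,\sigma_{t_1}\}+\#\{\text{inaccurate rounds after }t_1\}.$$
The last term has mean $o(1)$. For $n\ge\eta L$ the radius defining $\sigma_{t_1}$ is eventually below $\Delta/2$, so $\Pr\{\sigma_{t_1}>n\}\le e^{-n\Delta^2/2}$. As $\tau\ge\eta L$, it follows that $\mathbb EN_2(T)\le\mathbb E\tau+o(1)$.

For non-lattice $\theta$, Lemma 3(iii) now gives $\Psi(\theta)\le\psi(\theta)+1/k$, and we let $k\to\infty$. For lattice $\theta$ it gives $\Psi(\theta)<\infty$. ∎

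**Corollary 1:** Let $\tilde D=\sum_sp_s\,\mathrm{kl}(\lambda_s,\nu_s)$. For $A\ge3$, Theorem 1 applies in both horizon settings to
$$\psi^*=\log\frac{\omega D^3}{A\,r\tilde D},$$
and $\Gamma_{\psi^*}=A$ on every ray.

*Proof:* Along a ray, $r\,\partial_rD=D+\tilde D$. Thus $x=r/D$ has derivative $-\tilde D/D^2$, and it decreases from $\infty$ to a finite limit $x_0$. Substitution gives
$$z^2F_{\psi^*}=Az^2\int_{x_0}^\infty xe^{-zx}dx=A(1+zx_0)e^{-zx_0}.$$
This is at most $A$ and tends to $A$ as $z\to0$. ∎

With $A=3$, the resulting policy improves the bound of [1] at every horizon. On $\Theta$ it also improves (3), by a multiple of $\log T$ if $\nu_0\ne\nu_1$ and by a multiple of $\log\log T$ otherwise.

## III. A Matching Lower Bound

**Theorem 2:** Let $A>0$. Suppose that a policy satisfies (2), with a fixed $C_0$, for all $T$ and all instances that obey (1) and have $\mu>c$. Then its constant term satisfies
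$$\Gamma_\Psi(p,\alpha)\le A\qquad\text{for every $p$ and almost every $\alpha$.}$$
In particular $\Psi>-\infty$ almost everywhere. Hence neither $D$ nor $\kappa$ in (8) can be increased on a set of positive measure.

We first show that no stopping rule avoids the cost of the overshoot. Put $\phi(x)=x+e^{-x}$. For fixed $\theta$, choose $x_1>0$ with $\phi(-x_1)\ge\phi(\max Z)$, and set $\tilde\phi(x)=\phi(\max\{x,-x_1\})$. This function is Lipschitz, and $1\le\tilde\phi\le\phi$.

**Lemma 5:** For non-lattice $\theta$, with the infimum taken over integrable stopping times of the observations,
$$\liminf_{a\to\infty}\ \inf_\sigma\mathbb E\,\tilde\phi(W_\sigma-a)\ge1+\rho+\log\zeta .$$

*Proof:* If $W_\sigma<a-x_1$, continue until $W$ reaches $a$. The value of $\phi$ at the modified time is at most $\tilde\phi(W_\sigma-a)$, so it suffices to treat $\phi$. By Wald's identity its infimum is $V(e^a)-a$, where
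$$V(u)=\inf_\sigma\{D\,\mathbb E\sigma+u\,\mathbb Ee^{-W_\sigma}\}.$$

Since $e^{-W_n}$ is a nonnegative martingale, $\mathbb Ee^{-W_\sigma}\le1$. Thus $u-V(u)$ is convex and nondecreasing. It vanishes for $u\le D$. It is positive for large $u$, because stopping at the first passage over $\log u$ costs at most $\log u+C$. Hence $V(u)=u$ exactly on an interval $(0,e^{a^*}]$.

Let $\sigma^*$ be the first time that $W_n\ge a-a^*$. Iterate the Bellman equation $V(u)=\min\{u,\ D+\mathbb EV(ue^{-Z})\}$ up to $\sigma^*\wedge n$, and apply Fatou's lemma. This shows that $\sigma^*$ attains $V(e^a)$. Therefore
$$V(e^a)-a\longrightarrow\rho-a^*+e^{a^*}\zeta\ge1+\rho+\log\zeta .\qquad∎$$

Fix $p$ and a compact interval $\mathcal I$ of ray indices $\alpha$. For small $\delta>0$, define the finite measure $Q_\delta=\int_{\mathcal I}\Pr_{\lambda(\alpha)+\delta\mathbf 1}\,d\alpha$.

**Lemma 6:** Under the hypothesis of Theorem 2, let $T\to\infty$ and $\delta\log T\to z\in(0,\infty)$. Then
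$$\liminf\ \frac{T}{(\log T)^{\kappa+1/2}}\ Q_\delta\{N_2(T)\le\sqrt T\}\ge\int_{\mathcal I}F_\Psi(p,\alpha,z)\,d\alpha .$$

*Proof:* Write $L=\log T$ and $N=N_2(T)$. As in (15),
$$Q_\delta\{N\le\sqrt T\}=\int\mathbb E_\nu[\Lambda_N;N\le\sqrt T]\,d\nu,\qquad \Lambda_n=\frac{\int_{\mathcal I}e^{\ell_n(\lambda(\alpha')+\delta\mathbf 1)}d\alpha'}{\int e^{\ell_n}}.$$
Fix a non-lattice $\theta=(p,\nu)\in\Theta$ whose coordinate $\alpha$ is interior to $\mathcal I$, and a real number $\psi\ge\Psi(\theta)$. By Fatou's lemma and $d\nu=J\,d\alpha\,dr$, it suffices to prove
$$\liminf\ e^bL^{-1/2}\,\mathbb E_\nu[\Lambda_N;N\le\sqrt T]\ge\frac\omega J\,e^{-\psi-zr/D}. \tag{23}$$
Points with $\Psi=+\infty$ contribute nothing to $F_\Psi$.

*The policy rarely stops early.* Under $\lambda+\delta\mathbf 1$, guarantee (2) gives $\Pr\{N\le\sqrt T\}\le CL^3/T$. Under $\nu$, Hoeffding's maximal inequality gives
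$$\max_{n\le n_*}W_n\le L-DL^{2/3}/2$$
except with probability $e^{-\eta L^{1/3}}$. When this holds and $N<n_*$, the likelihood ratio of $\nu$ to $\lambda+\delta\mathbf 1$ at time $N$ is at most
$$e^{W_N+C\delta n_*}\le CTe^{-DL^{2/3}/2}.$$
Thus $\Pr_\nu\{N<n_*\}$ decays faster than every power of $L$. From now on we work under $\nu$. The stopping time $N'=\max\{N,n_*\}$ satisfies
$$D\,\mathbb EN'\le b+\psi+o(1),\qquad \mathbb E[N'-n_*]=O(L^{2/3}). \tag{24}$$
Put $\mathcal A=\mathcal G\cap\{n_*\le N\le\sqrt T\}$. By Lemma 2 and Markov's inequality, $\Pr(\mathcal A^c)$ also decays faster than every power of $L$.

*Reduction to the random walk.* Restrict the numerator of $\Lambda_n$ to $|\alpha'-\hat\alpha_n|\le n^{-2/5}$. By (11) and (12), on $\mathcal G$ and uniformly in $n\ge n_*$,
$$\Lambda_n\ge(1-o(1))\,\Phi\sqrt{2\pi n/I}\ e^{-G_n-n\delta(r+o(1))}.$$
We have $n_*\delta\to z/D$ and $\delta\,\mathbb E[N'-n_*]\to0$. Lemma 2 therefore provides a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\to0$ such that, on $\mathcal A$,
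$$\Lambda_N\ge\Phi\sqrt{2\pi L/(ID)}\ e^{-zr/D}\,e^{-W_{N'}-\xi-\mathcal E}. \tag{25}$$

*The overshoot cost.* Put
$$a=b+\psi+\tfrac12-\rho-\log\zeta-\xi,\qquad Y=W_{N'}-a.$$
By Wald's identity, (24) and $\mathbb E\xi=1/2$,
$$\mathbb EY\le\rho+\log\zeta+o(1). \tag{26}$$
The level $a$ is $\mathcal F_{n_*}$-measurable, and $a-W_{n_*}\to\infty$ in probability. Applying Lemma 5 conditionally on $\mathcal F_{n_*}$ gives
$$\mathbb E\tilde\phi(Y)\ge1+\rho+\log\zeta-o(1). \tag{27}$$

On $\mathcal A$ we use
$$Y+e^{-Y-\mathcal E}=\phi(Y+\mathcal E)-\mathcal E\ge\tilde\phi(Y)-C\mathcal E.$$
On $\mathcal A^c$ we use $Y\ge\tilde\phi(Y)-C(1+Y^-)$. Ville's inequality gives $\Pr\{\inf_nW_n\le-x\}\le e^{-x}$, so $\mathbb E(Y^-)^2=O(L^2)$. By Cauchy–Schwarz, $\mathbb E[1+Y^-;\mathcal A^c]\to0$. Combining these estimates with (26) and (27) yields
$$\mathbb E[e^{-Y-\mathcal E};\mathcal A]\ge\mathbb E\tilde\phi(Y)-\mathbb EY-o(1)\ge1-o(1).$$
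Finally, $e^{-W_{N'}-\xi}=e^{-Y}e^{-b-\psi}\zeta e^{\rho-1/2}$. Substituting in (25) and using (13) proves (23). ∎

**Proof of Theorem 2:**

Fix $z>0$, and put $L=\log T$ and $\delta=z/L$. Guarantee (2) gives
$$\int\big(T-N_2(T)\big)\,dQ_\delta\le(1+o(1))\,|\mathcal I|\,AL^3/z^2. \tag{28}$$

First let the horizon be known. The left side is at least $(T-\sqrt T)\,Q_\delta\{N_2(T)\le\sqrt T\}$. Since $\kappa+1/2=3$, Lemma 6 gives
$$\int_{\mathcal I}z^2F_\Psi(p,\alpha,z)\,d\alpha\le A|\mathcal I|.$$

Now let the policy be anytime. Put $t_j=\lceil e^{\sqrt j}\rceil$, and let $T$ run through this sequence. If $N_2(t_j)\le\sqrt{t_j}$, the number of plays of $a_1$ in $(t_{j-1},t_j]$ is at least
$$t_j-t_{j-1}-\sqrt{t_j}=(1-o(1))\,t_j\log(t_j/t_{j-1}).$$
For $x\in(0,1]$, let $t(x)$ be the first $t_j$ with $\log t_j\ge xL$. For each $\varepsilon>0$, the left side of (28) is at least
$$(1-o(1))\,L\int_\varepsilon^1t(x)\,Q_\delta\big\{N_2(t(x))\le\sqrt{t(x)}\big\}\,dx.$$
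Here $\delta\log t(x)\to zx$ and $\kappa+1/2=2$. Apply Lemma 6 for each $x$, then Fatou's lemma, and let $\varepsilon\to0$. We obtain
$$\int_{\mathcal I}\int_0^1(zx)^2F_\Psi(p,\alpha,zx)\,dx\,d\alpha\le A|\mathcal I|.$$

In both cases $\mathcal I$ is arbitrary. For almost every $\alpha$, the expression under the supremum in (6) is therefore at most $A$ for all rational $z$. Fatou's lemma extends this to all $z$. If $\Psi=-\infty$ on a set of positive measure, then $\Gamma_\Psi=\infty$ on a set of rays of positive measure, which is impossible. ∎

**Corollary 2:** Assume (1), let $A\ge3$, and let $\psi:\Theta\to\mathbb R$ be continuous. In each horizon setting the following are equivalent:

(i) Some policy satisfies (2) for some $C_0$, and satisfies (8) at almost every $\theta\in\Theta$.

(ii) $\Gamma_\psi\le A$ on every ray.

In particular, $\psi^*$ is attainable in the sense of (i), and $\psi^*-\varepsilon$ is not attainable for any constant $\varepsilon>0$.

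*Proof:* Theorem 1 shows that (ii) implies (i). Under (i), Fubini's theorem and Theorem 2 give $\Gamma_\psi\le\Gamma_\Psi\le A$ on almost every ray. Lower semicontinuity of $\Gamma_\psi$ gives (ii). Finally, $\Gamma_{\psi^*-\varepsilon}=e^\varepsilon A$. ∎

## IV. Relationship to Bandits and Sequential Testing

Later work on sensor selection treats longer cascades and weaker dominance conditions [4]. For two sensors under (1), the Thompson sampling bound given there approaches the Lai–Robbins coefficient $\Delta/\mathrm{kl}(\mu,c)$. The smaller coefficient $\Delta/D$ has the form given by the general theory of Graves and Lai [5]. It arises because $a_1$ reveals the law of the cheap prediction at no regret when $\mu<c$. Verma and Hanawal exploit a similar effect through control variates [5].

Beyond the leading term, Honda and Takemura and Garivier et al. obtained negative $\log\log T$ corrections, as in (3) [2]. Garivier, Ménard and Stoltz introduced a policy class of the type (2) and proved lower bounds with remainder $-O(\log\log T)$ [6]. Those results identify the order of the second term. Corollary 2 identifies its coefficient and the attainable constant terms for the present problem. Exploration boundaries with iterated logarithms appear already in Lai's work, and the first rule of Algorithm 1 is a variant of MOSS [7].

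The closest precedent in precision is Pollak's theorem that mixture tests of a simple null are minimax up to $o(1)$, which Fellouris and Tartakovsky developed further [8]. The factor $\zeta e^\rho$ appears there too. Lemmas 2–4 use the nonlinear renewal and mixture methods of Lai and Siegmund, Woodroofe, and Lalley [3], [9]. Lemma 5 is Lorden's one-sided stopping argument [10]. What is new here is the treatment of a regret guarantee. It imposes a continuum of error constraints on a composite null, and for anytime policies it couples all horizons. These constraints produce criterion (6).

The results concern two sensors and i.i.d. rounds. The lower bound holds almost everywhere and for the limit superior in (5). The integers $T_k$ come from a compactness argument, so we give no rate for the $o(1)$ term in (8).

---

[1] M. Hanawal, J. Wang, V. Saligrama and C. Szepesvári, *Label Prediction Under Partial Monitoring*.

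[2] A. Garivier, H. Hadiji, P. Ménard and G. Stoltz, KL-UCB-Switch, *JMLR* 23, 2022, where (3) is proved for a known horizon. J. Honda and A. Takemura, Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards, *JMLR* 16, 2015.

[3] M. Woodroofe, *Nonlinear Renewal Theory in Sequential Analysis*, SIAM, 1982.

[4] M. Hanawal, C. Szepesvári and V. Saligrama, Unsupervised sequential sensor acquisition, AISTATS 2017. A. Verma, M. Hanawal, C. Szepesvári and V. Saligrama, Online algorithm for unsupervised sensor selection, AISTATS 2019. A. Verma, M. Hanawal and N. Hemachandra, Thompson sampling for unsupervised sequential selection, ACML 2020.

[5] T. Graves and T. L. Lai, Asymptotically efficient adaptive choice of control laws in controlled Markov chains, *SIAM J. Control Optim.* 35, 1997. A. Verma and M. Hanawal, Stochastic multi-armed bandits with control variates, NeurIPS 2021.

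[6] A. Garivier, P. Ménard and G. Stoltz, Explore first, exploit next, *Math. Oper. Res.* 44, 2019.

[7] T. L. Lai, Adaptive treatment allocation and the multi-armed bandit problem, *Ann. Statist.* 15, 1987. J.-Y. Audibert and S. Bubeck, Minimax policies for adversarial and stochastic bandits, COLT 2009.

[8] M. Pollak, Optimality and almost optimality of mixture stopping rules, *Ann. Statist.* 6, 1978. G. Fellouris and A. Tartakovsky, Nearly minimax one-sided mixture-based sequential tests, arXiv:1110.0902.

[9] T. L. Lai and D. Siegmund, A nonlinear renewal theory with applications to sequential analysis I, II, *Ann. Statist.* 5, 1977, and 7, 1979. S. Lalley, Repeated likelihood ratio tests for curved exponential families, *Z. Wahrsch. Verw. Gebiete* 62, 1983.

[10] G. Lorden, Nearly-optimal sequential tests for finitely many parameter values, *Ann. Statist.* 5, 1977.
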